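# On the Hardness of the Support-Based Uniqueness Check for Sparse Signals with Missing Samples

Claude

*Autonomous unpublished manuscript*

A signal of length $N=2^r$, sparse in the discrete Fourier transform (DFT) domain, is observed with missing samples. We study whether the positions of the missing samples and of the $s$ nonzero coefficients guarantee a unique reconstruction for all amplitudes. This check is shown to be coNP-complete, even when the available samples are at $0,1,\dots,2s-2$ and $2s+1$. For this pattern, with $Q$ missing samples, an algorithm with running time $N^{O(\sqrt Q)}$ is given, and the order of the exponent is optimal under the exponential time hypothesis. Checks built from counting, sorting, and other monotone operations obey an unconditional bound: for suitable missing sets, an exact check of this kind needs $2^{N^{\Omega(1)}}$ operations.

## 1. Introduction

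Once a sparse signal has been recovered from incomplete data, it remains to be decided whether another signal, at least as sparse, fits the same data. This cannot happen if the sparsity is below half the spark of the measurement matrix, that is, half the size of its smallest dependent set of columns [1]. From that value on, the answer depends on the signal.

Stanković and Daković [2] proposed to use the positions of the recovered DFT coefficients. Their Theorem 3, for $N=2^r$, counts these positions in residue classes, sorts the counts, and compares partial sums with thresholds. It is meant to certify uniqueness for all amplitudes while avoiding a combinatorial search. We show below that it can accept a nonunique reconstruction, so the question is whether some refinement of it is both exact and fast. There is reason to hope so, since for prime power lengths residue counts decide exactly whether a set of DFT rows has full spark [3, 4]. Support-dependent guarantees have also been studied for generic amplitudes [5] and for $\ell_1$ minimization [6].

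The closest hardness results concern general matrices. Khachiyan [7] proved that detecting a vanishing maximal minor is NP-complete. Tillmann and Pfetsch [8] proved that the spark is NP-hard to compute, using an idea of Stockmeyer, a reduction from the clique problem, which also appears in [3]. Hardness of Reed–Solomon decoding is obtained by prescribing symmetric functions of a subset of the evaluation points [9–11]. These reductions choose the matrix or the evaluation points. We borrow both the clique problem and the symmetric functions, but our matrix is a partial DFT of order $2^r$ determined by its dimensions alone, and the whole instance is carried by the support. We know of no earlier lower bound in this setting.

We prove that, unless P = NP, no exact check runs in polynomial time, already at the first sparsity that the signal-independent bound leaves open. For checks of the monotone form used in [2], we prove an exponential bound without any complexity assumption, using a theorem of Pudlák [12].

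Section 2 states the results, and Section 3 proves them. Section 4 describes the signals for which uniqueness fails.

## 2. On the Limits of the Uniqueness Check

Let $N=2^r$, and let $\mathbb N_Q$ be the set of $Q\ge1$ missing positions. Signals are complex unless stated otherwise. A set $\mathbb K$ of $s$ frequencies is *safe* if every signal whose DFT has support exactly $\mathbb K$ is the only signal of sparsity at most $s$ with its available samples. Otherwise $\mathbb K$ is *ambiguous*. Both sets are given as $N$-bit vectors, so polynomial time means polynomial in $N$.

As in [2], a competitor of $x$ is written as $x+z$, where the *variation* $z\ne0$ vanishes outside $\mathbb N_Q$. Let $S_z$ be the support of its DFT $Z$. The sparsity of $X+Z$ is smallest when $X=-Z$ on $\mathbb K\cap S_z$. Hence the least sparsity of a competitor, over all amplitudes, is $s+\Delta(\mathbb K)$, where

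$$\Delta(\mathbb K)=\min_z\bigl(|S_z\setminus\mathbb K|-|S_z\cap\mathbb K|\bigr).\tag{1}$$

The support is safe exactly when this *margin* is positive.

The check of [2], in the form of its inequality (58), accepts $\mathbb K$ if

$$2\,(s-S_{2^{r-h}})<N-2^h(Q_{2^h}-1),\qquad h=0,\dots,r-1.\tag{2}$$

Here $Q_{2^h}$ is the largest number of missing positions in a residue class modulo $2^h$, and $S_{2^{r-h}}$ is the sum of the $Q_{2^h}-1$ smallest counts of $\mathbb K$ in the classes modulo $2^{r-h}$.

*Example.* Let $N=8$, $\mathbb N_Q=\{0,1,3,4\}$, and $\mathbb K=\{2,3\}$. The inequalities (2) read $4<5$, $4<6$, and $2<4$, so $\mathbb K$ is accepted. However,

$$z=(1,-\sqrt2,0,\sqrt2,-1,0,0,0)\quad\text{has}\quad Z=(0,0,2\sqrt2j,4,0,4,-2\sqrt2j,0).$$

The signal with $X(2)=-2\sqrt2j$ and $X(3)=-4$ therefore has a competitor with support $\{5,6\}$.

This missing set is a burst with one surviving sample. Such sets already contain the full difficulty of the problem.

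**Theorem 1.** *Let $N=2^r$, let $Q$ be even with $2\le Q\le N-2$, and let*

$$\mathbb N_Q=\{0,1,\dots,Q\}\setminus\{d\},\qquad 0\le d\le Q.\tag{3}$$

*Every support with $s<(N-Q)/2$ is safe. For $s=(N-Q)/2$ the following hold.*

*(i) If $d=0$, every support is safe.*

*(ii) If $d$ is odd, every support is ambiguous.*

*(iii) If $d=2$, it is coNP-complete to decide, given $N$, $Q$, and $\mathbb K$, whether $\mathbb K$ is safe. This remains true when $4\mid Q$.*

After a cyclic shift, the available samples are at $0,\dots,2s-2$ and $2s-1+d$. These are the $2s$ consecutive samples of Prony's method, with the last one delayed by $d$. For $d=2$ and $4\mid Q$, the bound of [2, Theorem 1] is exactly $s<(N-Q)/2$. Hardness thus begins at the first sparsity beyond that bound.

**Corollary 2.** *For infinitely many $N=2^r$ there are a missing set (3) with $d=2$ and two supports, one safe and one ambiguous, that have equal counts in every residue class modulo every proper divisor of $N$.*

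A direct search in case (iii) examines about $N^Q$ possible zero sets of $Z$. The correct exponent is smaller.

**Theorem 3.** *Algorithm 1 solves the problem of Theorem 1(iii) in time $N^{\sqrt{2Q}+O(1)}$. Under the exponential time hypothesis, no algorithm solves it in time $f(Q)N^{o(\sqrt Q)}$ for a computable function $f$.*

The hard supports in Theorem 1 occupy almost half of the spectrum. With other missing sets this feature can be removed.

**Corollary 4.** *Let the lengths be powers of two.*

*(a) For each fixed $\varepsilon>0$, deciding safety is coNP-complete on instances with $s\le N^\varepsilon$ and at most $2s+s^\varepsilon$ available samples.*

*(b) Without this restriction on $s$ and the samples, deciding safety is coNP-hard also when the signal and its competitors must be real.*

We turn to unconditional bounds. For fixed $N$ and $\mathbb N_Q$, a *counting test* is a monotone real circuit whose inputs are the $N$ indicator bits of $\mathbb K$. Each gate is an arbitrary nondecreasing real function of at most two arguments. The output is 0 (accept) or 1 (reject). The circuit may depend on $\mathbb N_Q$ in any way, but one circuit serves supports of all sizes.

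Sums, minima, maxima, sorting, and comparison with a constant are all available. In particular, (2) is a counting test with $O(N^2)$ gates, because $s-S_{2^{r-h}}$ is the sum of a fixed number of the largest counts.

**Theorem 5.** *There are absolute constants $c,\gamma_0>0$ with the following property. For every $N=2^r$ and every $\gamma$ with $2/N\le\gamma\le\gamma_0$, there is a missing set for which each counting test with fewer than $2^{\gamma^{-c}}$ gates either accepts a support with $\Delta\le-\gamma N$ or rejects a support with $\Delta\ge\gamma N$. The missing set is an arithmetic progression with one term removed.*

With $\gamma=2/N$, an exact counting test needs $2^{N^{\Omega(1)}}$ gates. With $\gamma=(\log_2N)^{-2/c}$ and large $N$, a counting test of polynomial size errs on a support with $|\Delta|\ge N/(\log_2N)^{2/c}$. The errors are therefore not confined to ties between equally sparse solutions. The same construction gives a gap for general algorithms.

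**Corollary 6.** *For each fixed $\varepsilon>0$, it is NP-hard, given $N=2^r$, $\mathbb N_Q$, and $\mathbb K$, to distinguish $\Delta\le-N^{1-\varepsilon}$ from $\Delta\ge N^{1-\varepsilon}$.*

## 3. Proofs of the Theorems and Corollaries

### 3.1. Auxiliary Facts

Put $\zeta=e^{j2\pi/N}$. We identify the frequency $k$ with the *node* $\zeta^k$ in the set $\mu_N$ of $N$th roots of unity. Since $N=2^r$, the numbers $1,\zeta,\dots,\zeta^{N/2-1}$ form a basis of $\mathbb Q(\zeta)$ over $\mathbb Q$. Every node is a basis element up to sign. In particular, a set of nodes sums to zero only if it consists of *opposite pairs* $\{w,-w\}$.

For a set $W$ of nodes, write

$$P_W(\xi)=\prod_{w\in W}(1-w\xi)=\sum_l(-1)^le_l(W)\xi^l,\qquad p_l(W)=\sum_{w\in W}w^l.$$

Then $2e_2=p_1^2-p_2$. The *unpaired part* of $W$ is $U=\{w\in W:-w\notin W\}$. Each opposite pair contributes a factor $1-w^2\xi^2$ to $P_W$, so

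$$e_2(W)=e_2(U)-\sum_{\{w,-w\}\subset W}w^2.\tag{4}$$

**Lemma 7.** *For the missing set (3), with any $1\le Q<N$, every variation has $|S_z|\ge N-Q$. A set $W$ of $Q$ nodes is the zero set of some $Z$ if and only if $e_d(W)=0$.*

*Proof.* The value $Z(k)$ is that of the polynomial $\sum_qz(q)\xi^q$ at $\zeta^{-k}$. This polynomial has degree at most $Q$, so it has at most $Q$ zeros. If $Z$ vanishes on $W$, the polynomial is a scalar multiple of $P_W$. The only other constraint is $z(d)=0$. ∎

**Lemma 8.** *Let $Y$ be a complex quadratic form in $\xi_1,\dots,\xi_\nu$ whose square is a polynomial in $\xi_1^2,\dots,\xi_\nu^2$. Then $Y$ is diagonal or is a multiple of a single product $\xi_u\xi_v$ with $u\ne v$.*

*Proof.* Changing the sign of one variable fixes $Y^2$, so it takes $Y$ to $\pm Y$. Hence, in each variable, the degrees of all monomials of $Y$ have the same parity. ∎

The vertices $v=1,\dots,\nu$ of a graph will receive the standard Sidon-type labels

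$$t_v=\sum_{l=1}^4(4\nu^4+1)^{l-1}v^l,\qquad T=2t_\nu=O(\nu^{16}).\tag{5}$$

In base $4\nu^4+1$, the digits of a sum of four labels are the first four power sums of the four vertices. These determine the vertices as a multiset. Thus the substitution $\xi_v\mapsto\xi^{t_v}$ is injective on quartic forms, and hence also on quadratic forms.

### 3.2. Proof of Theorem 1

By Lemma 7, $\Delta\ge N-Q-2s$, which proves the first assertion. Now let $s=(N-Q)/2$ and $E=\mu_N\setminus\mathbb K$, so that $|E|=(N+Q)/2$. The expression in (1) is nonpositive exactly when $|S_z|=2s$ and $S_z\supset\mathbb K$. Therefore

$$\mathbb K\text{ is ambiguous}\iff e_d(W)=0\text{ for some }W\subset E\text{ with }|W|=Q.\tag{6}$$

Since $e_0=1$, (i) follows. By its size, $E$ contains at least $Q/2$ opposite pairs. For a union $W$ of $Q/2$ such pairs, $P_W$ is even, and (ii) follows.

*Membership in coNP.* This holds for every missing set. A certificate of ambiguity is a nonempty set $S$ with $|S\setminus\mathbb K|\le|S\cap\mathbb K|$ that equals some $S_z$. The latter condition holds exactly when appending the row of any one node of $S$ raises the rank of $(w^{-q})_{w\notin S,\,q\in\mathbb N_Q}$, because a complex vector space is not a finite union of proper subspaces. These ranks are computed in polynomial time by replacing each entry with its rational multiplication matrix of order $N/2$.

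*Construction.* We reduce from the problem of deciding whether a graph $G$ on $\nu$ vertices has a clique of size $\kappa$. By adding vertices adjacent to all others, we may assume that $\kappa$ is even and $16\le\kappa\le\nu$. Fix signs $\eta_v=\pm1$. For this theorem they are all $+1$, and the general choice is used in Corollary 2. Put

$$Q=\kappa^2,\quad H=QT,\quad J=2H+Q,\quad b_i=2H\bigl(i+(2J+1)i^2\bigr)\ \ (1\le i\le J),\quad D=b_J.$$

The *fillers* $b_i$ exceed $H$ and differ from each other by more than $H$. A sum $b_i+b_l$ determines $\{i,l\}$. Let $N$ be the least power of two above $100Q^2D$, so that $N=\nu^{O(1)}$. Take the following nodes:

- the arc $\zeta^a$, $H<a<N/2-H$;
- the nodes $-\zeta^{b_i}$, $1\le i\le J$;
- a *vertex node* $\eta_v\zeta^{2t_v}$ for each vertex $v$;
- two *edge nodes* $\pm\zeta^{t_u+t_v}$ for each edge $uv$.

If $G$ has $|G|$ edges, the number of these nodes exceeds $(N+Q)/2$ by $Q/2-1+\nu+2|G|\le D$. Delete that many of $\zeta^{D+1},\zeta^{D+2},\dots$, in this order. Call the remaining set $E$, and let $\mathbb K=\mu_N\setminus E$. The set $E$ has three properties.

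(P1) Its opposite pairs are $\pm\zeta^g$, where $g$ is a filler or $g=t_u+t_v\le T$ for an edge $uv$.

(P2) Each of its nodes has imaginary part at least $-\theta$, where $\theta=4\pi D/N<1/(4Q^2)$.

(P3) Any of its nodes of the form $\pm\zeta^a$ with $|a|\le H$ is a vertex node or an edge node, and then $1\le a\le T$.

We claim that

$$\mathbb K\text{ is ambiguous}\iff G\text{ has a }\kappa\text{-clique on which }\eta\text{ is constant}.\tag{7}$$

Given such a clique, let $W$ consist of its vertex and edge nodes. Then $|W|=\kappa+\kappa(\kappa-1)=Q$, and $e_2(W)=0$ by (4).

Conversely, let $W\subset E$ have $|W|=Q$ and $e_2(W)=0$. Let $U$ be its unpaired part, put $m=|U|$, and let its pairs be $\pm\zeta^g$, $g\in V$, as in (P1). Then

$$e_2(U)=\sum_{g\in V}\zeta^{2g}.\tag{8}$$

The right side is a sum of $|V|$ distinct basis elements, and the left side is a sum of $\binom m2$ nodes. Hence $|V|\le\binom m2$. It follows that $Q=m+2|V|\le m^2$, so $m\ge\kappa\ge16$.

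Nearly half of the circle is available to $U$. The following steps show that only vertex nodes can be used.

*Step 1: equation (8) is a polynomial identity.* Write the nodes of $U$ as $\alpha_i+j\beta_i$, and put $A=\sum\alpha_i$ and $B=\sum\beta_i$. Each term on the right of (8) has argument in $(0,\theta]$. Taking real parts gives

$$A^2-B^2-m+2\sum\beta_i^2\ge0.$$

By (P2), $\sum\beta_i^2\le\sum|\beta_i|\le B+2Q\theta$. Therefore

$$A^2\ge(B-1)^2+m-1-4Q\theta\ge4.$$

The numbers $A-\alpha_i$ thus have a common sign, and their absolute values lie in $[1,Q]$. Taking imaginary parts in (8) gives $|\sum\beta_i(A-\alpha_i)|\le Q\theta$. The negative $\beta_i$ contribute at most $Q^2\theta$ in absolute value to this sum. Consequently $|\beta_i|\le2Q^2\theta$ for every $i$.

Write the nodes as $\epsilon_i\zeta^{a_i}$ with $\epsilon_i=\pm1$ and $-N/4<a_1<\dots<a_m\le N/4$. The exponents are distinct because $U$ has no opposite pair. From $|\beta_i|\ge4|a_i|/N$ we obtain $|a_i|<7Q^2D$. All exponents in (8) now lie in an interval of length $28Q^2D<N/2$. By linear independence,

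$$\sum_{i<l}\epsilon_i\epsilon_l\,\xi^{a_i+a_l}=\sum_{g\in V}\xi^{2g}\tag{9}$$

holds as an identity of Laurent polynomials. With $y=\sum_i\epsilon_i\xi^{a_i}$, it reads

$$y^2=\sum_i\xi^{2a_i}+2\sum_{g\in V}\xi^{2g}.\tag{10}$$

No $a_i$ belongs to $V$, since $U$ is disjoint from the pairs. On the unit circle, the mean of $|y|^2$ is $m$, and by (10) the mean of $|y|^4$ is $m+4|V|$. The Cauchy–Schwarz inequality gives

$$m^2\le m+4|V|.\tag{11}$$

*Step 2: the two smallest exponents lie in $[1,T]$.* Suppose that $a_2>H$. For each $g\in V$, use (9) to choose indices $i<l$ with $a_i+a_l=2g$. Fewer than $m$ of the chosen pairs contain the index 1. The others have $g>H$, so they belong to distinct fillers.

These other pairs form a graph without a 4-cycle, since a 4-cycle would give $g_1+g_3=g_2+g_4$ for four distinct fillers. A graph on $m$ vertices without a 4-cycle has at most $m(1+\sqrt{4m-3})/4$ edges [13]. Then (11) gives $m\le6+\sqrt{4m-3}$, which is false for $m\ge16$.

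Thus $a_2\le H$. The exponent $a_1+a_2$ occurs only once on the left of (9), so it also occurs on the right and is positive. Hence $-H<a_1<a_2\le H$, and (P3) places both in $[1,T]$. By (P3) again, every exponent lies in $[1,T]$ (*low*) or exceeds $H$ (*high*).

*Step 3: there is no high exponent.* Suppose otherwise. Starting from the least high exponent $c_1$, list the high exponents $c_1<\dots<c_l$ up to the first gap larger than $T$, or to the end. Let $y_1$ be the part of $y$ with these exponents, and let $y_0$ be its low part. The interval $I=[c_1+1,c_l+T]$ lies in $(c_1,c_1+H]$, because $l\le Q$.

A sum of two low exponents is at most $2T$ and lies below $I$. A sum of two high exponents exceeds $c_1+H$ and lies above $I$. A sum involving an unlisted high exponent also lies above $I$. Hence the part of the left side of (9) with exponents in $I$ is exactly $y_0y_1$.

By Step 2, $y_0$ has at least two terms, so the lowest and highest terms of $y_0y_1$ are distinct. On the right of (9), however, $2g\in I$ forces $g$ to be a filler, and the spacing of the fillers allows at most one such term. This is a contradiction.

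*Step 4: the clique.* All $a_i$ are now low, and (9) shows that all $g\in V$ are at most $T$. Each of these numbers has the form $t_u+t_v$, where $u=v$ or $uv$ is an edge. Replace each $\xi^{t_u+t_v}$ in $y$ by $\xi_u\xi_v$, and call the result $Y$.

By the injectivity noted after (5), equation (10) lifts to an identity of quartic forms. It shows that $Y^2$ is a polynomial in the $\xi_v^2$ with nonnegative coefficients. Since $Y$ has $m\ge2$ terms, Lemma 8 gives $Y=\sum_{v\in C}\eta_v\xi_v^2$ for a set $C$ of $m$ vertices.

Comparing the coefficients of $\xi_u^2\xi_v^2$ shows that $\eta$ is constant on $C$ and that $V=\{t_u+t_v:u,v\in C,\ u\ne v\}$. So $C$ is a clique, and $|C|^2=|W|=\kappa^2$. This proves (7) and the theorem. ∎

### 3.3. Proof of Corollary 2

Apply the construction to the complete graph on $\kappa$ vertices, for any even $\kappa\ge16$. By (7), the support is ambiguous if all signs are $+1$, and safe if exactly one sign is $-1$. Changing a sign moves one frequency of $\mathbb K$ by $N/2$. This preserves its residue modulo every proper divisor of $N$. ∎

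### 3.4. Proof of Theorem 3

Let $W$ be any set of $Q$ nodes with $e_2(W)=0$, so that $p_1(W)^2=p_2(W)$. Let $U$ be its unpaired part.

For an element of $\mathbb Q(\zeta)$, average the squared modulus over the conjugates $\zeta\mapsto\zeta^l$, $l$ odd. By orthogonality, the result is the sum of the squares of its coordinates in our basis. For $p_1(W)$ this is $|U|$. For $p_2(W)$ it is at most $2Q$, since the coordinates have absolute value at most 2 and these absolute values sum to at most $Q$. The Cauchy–Schwarz inequality, applied to $p_1^2=p_2$, gives $|U|^2\le2Q$.

**Algorithm 1: Exact check for $d=2$ and $s=(N-Q)/2$.**

Put $E=\mu_N\setminus\mathbb K$. For each $U\subset E$ without opposite pairs and with $|U|\le\sqrt{2Q}$, do the following.

1. Form $\mathcal R=\{w^2:\{w,-w\}\subset E\setminus U\}$.
2. Expand $e_2(U)$ in the basis. If a coordinate is outside $\{0,\pm1\}$, pass to the next $U$. Otherwise let $R$ be the unique set of nodes without opposite pairs whose sum is $e_2(U)$.
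3. Let $b$ be the number of opposite pairs in $\mathcal R\setminus R$. If $R\subset\mathcal R$ and $(Q-|U|-2|R|)/4\in\{0,\dots,b\}$, output *ambiguous*.

If no $U$ succeeds, output *safe*.

By (4), extending $U$ to a solution of (6) amounts to choosing $(Q-|U|)/2$ elements of $\mathcal R$ with sum $e_2(U)$. The sets of nodes with this sum are exactly the disjoint unions of $R$ with opposite pairs. The algorithm is therefore correct, and it spends polynomial time on each $U$.

Under the exponential time hypothesis, the clique problem has no algorithm with running time $f(\kappa)\nu^{o(\kappa)}$ for computable $f$ [14]. Our reduction has $Q=\kappa^2$ and $N=\nu^{O(1)}$, which gives the lower bound. ∎

### 3.5. Proof of Corollary 4

Start from an instance of Section 3.2, and denote its length by $N_0$.

(a) Put $\lambda=|E|-Q$. Choose powers of two $L\ge4N_0$ and $N\ge4L$, and define

$$\widetilde E=\{w:w^2\in E\},\qquad F=\mu_{2L}\setminus\widetilde E,\qquad s=L-Q.$$

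The set $F$ consists of $L-|E|$ opposite pairs, and $L-|E|\le s\le|F|$. Let $\mathbb K'\subset F$ have $s$ nodes and meet each of these pairs. Make the samples available at $0,\dots,2s-2$ and at $2s-1+l$ for

$$l\in\{1,4\}\cup\{2Q+1,\dots,2Q+2\lambda\}.\tag{12}$$

There are at most $2s+N_0$ such samples. Taking $L$ to be a large fixed power of $N_0$, and $N$ a large fixed power of $L$, gives $N_0\le s^\varepsilon$ and $s\le N^\varepsilon$.

For a periodically extended signal $z$ with DFT support $S$, the series $\sum_{n\ge0}z(n)\xi^n$ is a fraction with denominator $P_S$ and numerator of degree less than $|S|$. If $z\ne0$ vanishes at $0,\dots,2s-2$, then $|S|\ge2s$. For $|S|=2s$, such signals are exactly those whose series is a nonzero multiple of $\xi^{2s-1}/P_S$. Hence $\mathbb K'$ is ambiguous if and only if, for some $S\supset\mathbb K'$ of size $2s$, the coefficients of $1/P_S$ listed in (12) vanish.

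Suppose that $S$ has this property. The coefficient with $l=1$ gives $p_1(S)=0$, so $S$ consists of opposite pairs and contains $F$. The rest, $S'=S\setminus F$, consists of $\lambda$ opposite pairs. Since $P_FP_{\widetilde E}=1-\xi^{2L}$,

$$1/P_S\equiv P_{\widetilde E}/P_{S'}\pmod{\xi^{2L}}.$$

Let $A(\xi)$ be the truncation of this series to degree $2Q$. By (12), $P_{\widetilde E}$ and $AP_{S'}$ agree through degree $2Q+2\lambda$. Neither has larger degree, so they are equal. Thus $S'\subset\widetilde E$, and $A(\xi)=P_W(\xi^2)$ for a set $W\subset E$ of size $Q$. The coefficient with $l=4$ gives $e_2(W)=0$.

Conversely, given such a $W$, take $S=\{w\in\mu_{2L}:w^2\notin W\}$. Then $S\supset\mathbb K'$, and $1/P_S=P_W(\xi^2)/(1-\xi^{2L})$ has the required zero coefficients. By (6), the two instances are equivalent.

(b) Let $N=4N_0$, repeat the missing set with period $N_0$, and let $\mathbb K'$ consist of the frequencies $\pm(4k+1)$, $k\in\mathbb K$. Splitting the spectrum modulo 4 writes a variation as

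$$z(n)=\sum_{b=-1}^{2}e^{j2\pi bn/N}z_b(n),$$

with each $z_b$ of period $N_0$. Each summand is a linear combination of shifts of $z$ by multiples of $N_0$. So each nonzero $z_b$ is a variation for the original instance.

The expression in (1) is a sum over $b$. Its terms are the corresponding expressions for $z_b$ and the support $\mathbb K$ (for $b=1$), the mirror image of $\mathbb K$ (for $b=-1$), or the empty set. If $\mathbb K$ is safe, then so is its mirror image, by conjugation, and therefore so is $\mathbb K'$.

If $x$ has support $\mathbb K$ and a competitor $x'$ of sparsity at most $s$, consider the real parts of $e^{j2\pi n/N}x(n)$ and $e^{j2\pi n/N}x'(n)$. They are distinct and agree on the available samples. Both sparsities are doubled, and the first signal has support $\mathbb K'$. ∎

### 3.6. Proof of Theorem 5 and Corollary 6

We need a reduction in which adding an edge only enlarges $\mathbb K$. For this purpose the clique is placed in the support of $Z$.

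Let $G$ have $\nu$ vertices, with vertex $\nu$ adjacent to all others, and let $2\le\kappa\le\nu$. Put $M=\kappa^2+2\kappa$. Let $N_0$ and $P_0$ be the least powers of two above $8T$ and $6\nu^2$, respectively. For a power of two $L\ge2$, put $P=LP_0$ and $N=N_0P$. The missing positions are

$$\{Pq:0\le q\le N_0-M,\ q\ne2\}.\tag{13}$$

They do not depend on the edges of $G$.

With $\omega=e^{j2\pi/N_0}$, the value $Z(k)$ depends only on the *base node* $\omega^k$. Each base node represents $P$ frequencies. By Lemma 7 for length $N_0$, the set $S$ of base nodes where $Z\ne0$ has at least $M$ elements. A set $S$ of exactly $M$ base nodes occurs if and only if $e_2(\mu_{N_0}\setminus S)=0$. Since $p_1$ and $p_2$ vanish on $\mu_{N_0}$, this condition is

$$p_1(S)^2=-p_2(S).\tag{14}$$

Call a base node *admissible* if it is one of the three nodes $\omega^{2t_v},\pm j\omega^{2t_v}$ of a vertex, or one of the two nodes $\pm j\omega^{t_u+t_v}$ of an edge. These nodes are distinct. Put $w_*=\omega^{2t_\nu}$.

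We claim that (14) has a solution consisting of $M$ admissible nodes, including $w_*$, if and only if $G$ has a $\kappa$-clique.

If there is a $\kappa$-clique, there is one, $C$, containing $\nu$. Let $S$ consist of the nodes of its vertices and edges. Then $|S|=3\kappa+\kappa(\kappa-1)=M$, and

$$p_1(S)=\sum_{v\in C}\omega^{2t_v},\qquad -p_2(S)=\sum_{v\in C}\omega^{4t_v}+2\sum_{u<v\text{ in }C}\omega^{2t_u+2t_v}=p_1(S)^2.$$

Conversely, let $S$ be such a solution. Write its nodes as $\rho\,\omega^{t_u+t_v}$ with $\rho\in\{1,\pm j\}$, allowing $u=v$. The powers $1,\omega,\dots,\omega^{N_0/4-1}$ are independent over $\mathbb Q(j)$, and $2T<N_0/4$. Hence (14) lifts to

$$Y^2=-\sum_S\rho^2\xi_u^2\xi_v^2,\qquad\text{where }Y=\sum_S\rho\,\xi_u\xi_v.\tag{15}$$

The coefficient of $\xi_\nu^2$ in $Y$ has real part 1, so $Y$ is diagonal by Lemma 8. Let $C$ be the set of vertices with nonzero coefficient.

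For $u\ne v$, the coefficient of $\xi_u^2\xi_v^2$ on the right of (15) counts the nodes of the edge $uv$ in $S$. On the left it is nonzero exactly when $u,v\in C$. So $C$ is a clique, and $S$ has no node of an edge outside $C$.

For $v\notin C$, the coefficient of $\xi_v^2$ in $Y$ has real part 0, so $\omega^{2t_v}\notin S$. The coefficient of $\xi_v^4$ in (15) then excludes the other two nodes of $v$. Therefore $M\le|C|^2+2|C|$, and $|C|\ge\kappa$. This proves the claim.

Assign the cost $1-2M$ to $w_*$, the cost 2 to the other admissible nodes, and the cost 4 to all remaining base nodes. All costs are at most $P_0$ in absolute value. For a base node of cost $\tau$, put the first $(P-L\tau)/2$ of its $P$ frequencies into $\mathbb K$. The expression in (1) is then $L$ times the total cost of $S$.

Since $|S|\ge M$, this total is $-1$ if $S$ consists of $M$ admissible nodes including $w_*$, and it is at least 1 otherwise. Thus

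$$\Delta(\mathbb K)=-L\ \text{ if }G\text{ has a }\kappa\text{-clique},\qquad\Delta(\mathbb K)\ge L\ \text{ otherwise}.\tag{16}$$

The first case means that the arbitrary graph on the vertices $1,\dots,\nu-1$ has a $(\kappa-1)$-clique. Since $N_0P_0=O(\nu^{18})$, the choice $L=(N_0P_0)^{\lceil1/\varepsilon\rceil}$ gives a polynomial reduction with $L\ge N^{1-\varepsilon}$. This proves Corollary 6.

Adding an edge lowers two costs from 4 to 2 and changes nothing else. So every indicator bit of $\mathbb K$ is a constant or a single edge variable. A counting test that rejects whenever $\Delta\le-L$ and accepts whenever $\Delta\ge L$ therefore gives a monotone real circuit, of no larger size, for the clique problem.

Pudlák [12], extending the bounds of Razborov and of Alon and Boppana, proved the following. There is an absolute $c_0>0$ such that, for all large $n$ and a suitable clique size depending on $n$, every monotone real circuit for the clique problem on $n$ vertices has at least $2^{n^{c_0}}$ gates.

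Given $N$ and $\gamma$, take the largest $\nu$ with $N_0P_0\le1/\gamma$, and let $\kappa-1$ be that clique size for $n=\nu-1$. Then $\nu=\Omega(\gamma^{-1/18})$, and $L=N/(N_0P_0)$ is a power of two with $L\ge\gamma N\ge2$. By (16), a test that makes neither of the errors in Theorem 5 solves the clique problem, so it has at least $2^{(\nu-1)^{c_0}}$ gates. The theorem follows with $c=c_0/19$ and sufficiently small $\gamma_0$. ∎

## 4. The Worst Case Signal Form

The worst case signals in [2] come from periodic zero patterns, which residue counts can detect. The supports of Section 3.2, with all signs $+1$, fail in a different way. Step 4 identifies every solution of (6). By Lemma 7, the corresponding variations are the nonzero multiples of

$$\sum_nz_C(n)\xi^n=\prod_{v\in C}\bigl(1-\zeta^{2t_v}\xi\bigr)\prod_{u<v\text{ in }C}\bigl(1-\zeta^{2t_u+2t_v}\xi^2\bigr),\tag{17}$$

where $C$ ranges over the $\kappa$-cliques of $G$. The $\xi^2$ terms of the two products cancel, so the surviving sample at $n=2$ is unchanged. The example in Section 2 has the same form, with two linear factors and one quadratic factor.

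A signal with support $\mathbb K$ is therefore nonunique exactly when its amplitudes are proportional to $Z_C$ on $\mathbb K$ for some clique $C$. Such amplitudes determine the clique, since $s>Q$ values determine a polynomial of degree $Q$.

When the amplitudes are known exactly, the case of Theorem 1(iii) is easy. Guess one node $w$ of a competitor $x'$. The signal $x'(n+1)-wx'(n)$ has sparsity at most $s-1$ and is known at $2s-2$ consecutive instants, so Prony's method gives the other nodes. Solving for the amplitudes and testing the samples, for all $N$ guesses, takes polynomially many arithmetic operations. The hardness comes from asking for a guarantee that depends on the positions alone.

## 5. Conclusion

For lengths $N=2^r$, the support-based check of [2] cannot be made both exact and polynomial unless P = NP. A burst of missing samples with one survivor is enough to cause this. Within the class of counting tests, and for suitable missing sets, exactness requires $2^{N^{\Omega(1)}}$ gates, and polynomial size forces errors of margin $N/(\log N)^{O(1)}$.

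These are worst case results over supports and amplitudes. They do not exclude fast tests that succeed on typical supports. The even delays $d\ge4$, and the complexity of approximating $\Delta$ within a fixed fraction of $N$, are not settled here.
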